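\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}

\title{Multiplicative Updates for Polynomial Root Finding\\ Beyond the Half-Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f=p-q$ be a real polynomial of odd degree $n$, split according to the signs of its coefficients, with roots in the sector $|\arg z|\le \pi/2+\eps$. For $\eps=0$, Gillis showed that the multiplicative updates $x\leftarrow x\,(p(x)/q(x))^{\pm\omega}$ with $\omega=1$ never jump over a root, whatever the degree. We determine what remains of this for $\eps>0$. The largest exponent that excludes jumps drops at once to $1/n$, but local convergence is lost gradually. For $\omega=1$, all simple positive roots of all such polynomials are attracting exactly up to the angle $2\arctan 2^{1/(n-1)}$. In general they are attracting for $\omega<2/\Lambda$, and we find the asymptotics of $\Lambda$ with sharp constants. As the sector opens, $\Lambda$ first grows like $e^{n\eps}$, then climbs an infinite staircase of plateaus of order $\sqrt n$, and finally behaves like $cn$, where $c$ is given by an explicit equation.
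\end{abstract}

\section{Introduction}

Consider a real polynomial $f(x)=\sum_l a_lx^l$ with a positive root, and write $f=p-q$, where $p$ collects the terms with $a_l>0$. For any exponent $\omega>0$, the positive roots of $f$ are the fixed points of the multiplicative updates
\[
F_+(x)=x\left(\frac{p(x)}{q(x)}\right)^{\omega}
\quad\text{and}\quad
F_-(x)=x\left(\frac{q(x)}{p(x)}\right)^{\omega},\qquad x>0 .
\]
We say that an update \emph{jumps} if a root lies strictly between some $x>0$ and its image. Gillis~\cite{Gil} proved that, for $\omega=1$, neither update jumps when all roots of $f$ lie in the closed right half-plane. The iterates then move monotonically to the neighboring roots. The exponent in this theorem does not depend on the degree, whereas $x^n-1$ requires $\omega\le 1/n$. How does one pass from $1$ to $1/n$ when the half-plane is opened into a sector $|\arg z|\le\theta=\pi/2+\eps$?

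If jumps are to be excluded, there is no transition: the answer is $1/n$ for every $\eps>0$ (Theorem~\ref{thjump}). Local convergence behaves differently. At a simple positive root $r$, the derivatives of the two updates are $1\pm\omega\lambda$, where
\[
\lambda=\lambda(f,r)=\frac{r|f'(r)|}{p(r)}=\frac{2r|f'(r)|}{\sum_l|a_l|r^l}.
\]
We call $r$ \emph{attracting} if $\omega\lambda<2$, in which case one of the updates converges to $r$ locally and at least linearly. If $\omega\lambda>2$, then $r$ is repelling for both. Let $\Lambda_n(\theta)$ be the largest value of $\lambda$ for polynomials of degree at most $n$ with roots in the sector, so that the critical exponent is $2/\Lambda_n(\theta)$. For odd $n\ge3$, we will show that the original exponent $\omega=1$ is below it if and only if
\[
\theta<\theta_n^*:=2\arctan 2^{1/(n-1)}=\frac\pi2+\frac{\log 2}{n}+O(n^{-2})
\]
(Theorem~\ref{thangle}). Our main result (Theorem~\ref{thmain}) is that, if $n\eps/\log n\to\beta$, then
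\[
\Lambda_n(\theta)\sim\left\{
\begin{array}{ll}
e^{n\eps} & \text{if } \beta<\frac12,\\[2pt]
M_k\sqrt{2n} & \text{if } k-\frac12<\beta<k+\frac12,\quad k=1,2,\dots,\\[2pt]
c(\theta)\,n & \text{if } \beta=\infty .
\end{array}\right.
\]
The constants $\sqrt{\pi/2}=M_1<M_2<\cdots$ and $c(\theta)$ are defined in Section~\ref{not}. The last case includes every fixed $\theta\in(\pi/2,\pi)$.

The exponent is the usual step size for the multiplicative updates of nonnegative matrix factorization~\cite{LS}. Badeau, Bertin and Vincent~\cite{BBV} studied its effect on local stability, and Yang and Oja~\cite{YO} obtained safe exponents from the spread of the degrees of the monomials involved. In our setting the latter principle gives $\omega=1/n$ and $\Lambda_n\le n$, and we know of no earlier result that uses the location of the roots when $\eps>0$. The number $2/\lambda$ is the relative condition number of $r$, so we also determine how well conditioned a positive root can be. Formulas for such condition numbers in terms of the other roots go back to Gautschi~\cite{Gau}.

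Bounding $\lambda$ amounts to a Bernstein inequality for polynomials with restricted zeros. The closest result that we know is by Borwein and Erd\'elyi~\cite{BE}. They found the order $\sqrt{n(k+1)}$ of the Bernstein factor on $[-1,1]$ for polynomials with at most $k$ zeros in the open unit disk. Sharp constants for unrestricted zeros are surveyed in~\cite{KNT}. In our problem the zeros near the point of differentiation are free, and their number is limited only indirectly, by the value of $f$ at $-r$. We borrow two ideas. The radial projection of zeros is used as in Eremenko and Yuditskii~\cite{EY}, whose extremal zero distribution also consists of a continuous part and two isolated masses. Jacobi polynomials with growing parameters are standard test functions in the theory of incomplete polynomials~\cite{SV}.

Section~\ref{not} fixes the notation, Section~\ref{mainres} contains the three theorems and their proofs, and Section~\ref{examp} illustrates them.

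\section{Assumptions and Notation}\label{not}

Throughout, $n=2m+1\ge3$ is odd and $\pi/2<\theta<\pi$. Even degrees give nothing new; see Remark~\ref{even}. We put
\[
\eps=\theta-\frac\pi2,\qquad \sigma=\sin\frac\theta2,\qquad \gamma=\cos\frac\theta2,\qquad T=\tan\frac\theta2 .
\]
Note that $\log T\ge\eps$, and that $\log T=\eps+O(\eps^3)$ as $\eps\to0$.

\begin{assumption}\label{as}
The nonzero real polynomial $f$ has degree at most $n$ and has a positive root. All its nonzero roots satisfy $|\arg z|\le\theta$.
\end{assumption}

We define $\Lambda_n=\Lambda_n(\theta)$ as the supremum of $\lambda(f,r)$ over these $f$ and their simple positive roots. It is nondecreasing in $\theta$. We write $\|f\|_1=\sum_l|a_l|$. This norm is submultiplicative and bounds $|f|$ on the unit circle.

\begin{lemma}\label{lemnorm}
There is a polynomial $f$ of degree $n$ satisfying Assumption~\ref{as} with $f(1)=0$, $\|f\|_1=1$ and $2f'(1)=\Lambda_n$. Let $r_1,\dots,r_{2m}$ be its other roots, and let $\zeta_j=(r_j-1)/(r_j+1)$. Then
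\begin{equation}\label{prod}
0<|\zeta_j|\le T,\qquad \Lambda_n\le\prod_{j=1}^{2m}|\zeta_j| ,
\end{equation}
and, for $|t|<\pi$ and $\xi=\tan(t/2)$,
\begin{equation}\label{cayley}
f(e^{it})=\frac{i\Lambda_n\xi}{(1-i\xi)^n}\prod_{j=1}^{2m}\Big(1-\frac{i\xi}{\zeta_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Rescaling the variable and multiplying $f$ by a monomial do not change $\lambda$. The polynomials satisfying Assumption~\ref{as} with $f(1)=0$ and $\|f\|_1=1$ form a compact set by Hurwitz's theorem. This gives the first claim. For $r_j=\rho e^{i\phi}$,
\[
|\zeta_j|^2=\frac{1+\rho^2-2\rho\cos\phi}{1+\rho^2+2\rho\cos\phi}\le\frac{1+|\cos\theta|}{1-|\cos\theta|}=T^2 .
\]
Finally, $f(z)=f'(1)(z-1)\prod_j(z-r_j)/(1-r_j)$. Taking $z=-1$ and using $|f(-1)|\le1$ completes~\eqref{prod}. Taking $z=(1+i\xi)/(1-i\xi)$ gives~\eqref{cayley}.
\end{proof}

Our examples are built from the quadratic with roots $e^{\pm i\theta}$,
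\[
B(x)=\frac{x^2-2x\cos\theta+1}{2-2\cos\theta}=(1-\eta)\frac{1+x^2}{2}+\eta x,
\qquad \eta=\frac{|\cos\theta|}{1+|\cos\theta|}<\frac12 .
\]
Its coefficients are positive, $\|B\|_1=B(1)=1$, and $B(-1)=1-2\eta=T^{-2}$. On the unit circle we use the real function
\[
b(t)=e^{-it}B(e^{it})=(1-\eta)\cos t+\eta=1-\frac{\sin^2(t/2)}{\sigma^2}.
\]

We now define the constants. With $\varphi$ the standard normal density, let
\[
M_k=\max\left\{\frac{\int xP(x)\varphi(x)\,dx}{\int|P(x)|\varphi(x)\,dx}\ :\ P\ne0\text{ a real odd polynomial},\ \deg P\le2k-1\right\}.
\]
For $0\le x<1$, let $v(x)=\sqrt{\gamma^2+\sigma^2x^2}\in(x,1)$ and
\[
\Phi(x)=\artanh v(x)-x\artanh\frac{x}{v(x)} .
\]

\begin{lemma}\label{lemc}
The function $\Phi$ is decreasing and has a unique zero $s\in(0,1)$, characterized by
\begin{equation}\label{eqs}
\int_s^1\arsinh\frac{x}{\gamma\sqrt{1-x^2}}\,dx=\log T .
\end{equation}
Define
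\[
c=c(\theta)=\frac{\sqrt{1-s^2}}{\sigma}.
\]
Then $c\to1$ as $\theta\to\pi$, and $c^2\sim8\eps/\log(1/\eps)$ as $\eps\to0$. Moreover, $n\eps/\log n\to\infty$ implies $nc^2\to\infty$.
\end{lemma}

\begin{proof}
We have
\[
\artanh v=\log\frac{1+v}{\sigma\sqrt{1-x^2}},\qquad
\artanh\frac xv=\log\frac{v+x}{\gamma\sqrt{1-x^2}}=\arsinh\frac{x}{\gamma\sqrt{1-x^2}} .
\]
The derivatives of these two functions are $x/(v(1-x^2))$ and $1/(v(1-x^2))$. Hence $\Phi'=-\artanh(x/v)$. Together with $\Phi(0)>0$ and $\Phi(1^-)=-\log T$, this gives the first claim.

As $\theta\to\pi$, equation~\eqref{eqs} reads $(1-s)\log(1/\gamma)=\log(1/\gamma)+O(1)$, so $s\to0$. As $\eps\to0$, it gives $s\to1$ and $\frac12(1-s)\log\frac1{1-s}\sim\eps$, while $c^2\sim4(1-s)$. Since $c$ is continuous and positive, $c^2$ is at least a constant multiple of $\eps/\log(2/\eps)$ for all $\theta$. This implies the last claim.
\end{proof}

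\section{Main results}\label{mainres}

We first show that the half-plane in~\cite{Gil} cannot be enlarged at all if jumps are to be avoided.

\begin{theorem}\label{thjump}
The updates $F_\pm$ are free of jumps for every $f$ satisfying Assumption~\ref{as} if and only if $\omega\le1/n$.
\end{theorem}

\begin{proof}
In the variable $y=\log x$, the updates are $y\mapsto y\pm\omega h(y)$ with $h(y)=\log(p(e^y)/q(e^y))$. The derivative $h'$ is a weighted mean of the exponents occurring in $p$ minus a weighted mean of those in $q$, so $|h'|\le n$. For $\omega\le1/n$, the updates are therefore nondecreasing. As they fix the roots, they do not jump.

Conversely, all $n$ coefficients of $B^m$ are positive. For large $r$, the only positive coefficient of $f=(x-r)B^m$ is thus the leading one, and $q(0)>0$. As $x\to0$, $F_-(x)$ is then asymptotic to a positive multiple of $x^{1-n\omega}$. If $\omega>1/n$, it eventually exceeds $r$.
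\end{proof}

\begin{remark}\label{even}
Suppose that $f$ has even degree $n+1$ and roots in the sector. Then $a_0a_{n+1}\ge0$, so $|h'|\le n$ still holds and Theorem~\ref{thjump} is unchanged. If $1$ is a simple root, then $f=(x-\rho)g$ with $0\le\rho\ne1$. Since $\|f\|_1\ge|1-\rho|\,\|g\|_1$, we have $\lambda(f,1)\le\lambda(g,1)$. Hence $\Lambda_{n+1}=\Lambda_n$.
\end{remark}

Close to the half-plane, $\Lambda_n$ can be computed exactly.

\begin{theorem}\label{thangle}
We have
\begin{equation}\label{twosided}
T^{-2m}\le\frac1{\Lambda_n}\le T^{-2m}+\frac2{\sqrt{m+1}},
\end{equation}
and $\Lambda_n=T^{2m}$ whenever $2m|\cos\theta|\le1$. For $\omega=1$, every simple positive root of every $f$ satisfying Assumption~\ref{as} is attracting if and only if $\theta<\theta_n^*$.
\end{theorem}

\begin{proof}
The first inequality follows from~\eqref{prod}. For the reverse estimates, take $f=(x-1)B^m$, so that $1/\Lambda_n\le\|f\|_1/2$.

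Define $d_l$ by $(1-\eta+\eta z)^m-(1-2\eta)^m=(1+z)\sum_{l<m}d_lz^l$. Factoring the difference of $m$th powers shows that $d_l\ge0$. Comparing coefficients then gives $d_l\le\pi_l:=\binom ml\eta^l(1-\eta)^{m-l}$. With $H=(1+x^2)/2$ and $z=x/H$, we obtain
\[
B^m=T^{-2m}H^m+\frac{(1+x)^2}2\sum_{l<m}d_l\,x^lH^{m-1-l}.
\]
By unimodality of the binomial coefficients, $\|(x^2-1)H^j\|_1=2^{1-j}\binom j{\lfloor j/2\rfloor}\le2/\sqrt{j+1}$. Therefore
\[
\frac{\|f\|_1}2-T^{-2m}\le\sum_{l<m}\frac{\pi_l}{\sqrt{m-l}}
\le\Big(\sum_{l\le m}\frac{2\pi_l}{m-l+1}\Big)^{1/2}
\le\Big(\frac2{(m+1)(1-\eta)}\Big)^{1/2},
\]
which proves~\eqref{twosided}.

Suppose now that $\rho:=2|\cos\theta|\le1/m$. Expand $(1+x^2-\rho x)^m$ in powers of $\rho$, and group each even power $l<m$ with the next one. The groups are
\[
\binom ml(\rho x)^l(1+x^2)^{m-l-1}(1-\rho_lx+x^2),\qquad\rho_l=\rho\,\frac{m-l}{l+1}\le1,
\]
and $(\rho x)^m$ is left over if $m$ is even. Since $(1+x)(1-\rho_lx+x^2)$ has nonnegative coefficients, so does $-f(-x)$. Thus $\|f\|_1=|f(-1)|=2T^{-2m}$, and $\Lambda_n=T^{2m}$.

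For $\theta<\theta_n^*$, we have $\Lambda_n\le T^{2m}<2$. For $\theta=\theta_n^*$, we have $2m|\cos\theta|\le2m\artanh|\cos\theta|=2m\log T=\log2<1$, so $\Lambda_n=2$. Monotonicity in $\theta$ completes the proof.
\end{proof}

We come to the asymptotics of $\Lambda_n$.

\begin{theorem}\label{thmain}
Let $n\to\infty$, and let $\theta\in(\pi/2,\pi)$ depend on $n$ in such a way that $n\eps/\log n\to\beta\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\beta<1/2$, then $\Lambda_n\sim e^{n\eps}$.
\item[(ii)] If $|\beta-k|<1/2$ for an integer $k\ge1$, then $\Lambda_n\sim M_k\sqrt{2n}$.
\item[(iii)] If $\beta=\infty$, then $\Lambda_n\sim c(\theta)\,n$.
\end{itemize}
\end{theorem}

For finite $\beta$, we have $T^{2m}\sim e^{n\eps}=n^{\beta+o(1)}$, so (i) follows from~\eqref{twosided}. The plateaus in (ii) come from~\eqref{prod}. Only roots at distance $O(n^{-1/2})$ from $1$ improve the constant, and each pair of them costs a factor $n$ out of the available $n^\beta$. In (iii) there are enough such roots for potential theory to apply. Below, $C$ denotes constants independent of $n$, and $n$ is large.

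\begin{proof}[Proof of (ii)]
\textit{Lower bound.} Let $P$ attain $M_k$, normalized so that $\phi=P\varphi$ satisfies $\int|\phi|=1$. Then
\[
\hat\phi(\tau):=\int\phi(x)e^{i\tau x}dx=R(i\tau)e^{-\tau^2/2},\qquad R(z)=\int P(x+z)\varphi(x)\,dx .
\]
The polynomial $R$ is real and odd, has degree at most $2k-1$, and satisfies $R'(0)=\int x\phi=M_k$. Put $J=m-k+1$ and
\[
f(x)=R\big(\sqrt m\,(x-1)\big)\,B(x)^J .
\]
The roots of the first factor tend to $1$, so $f$ satisfies Assumption~\ref{as}. Also $f(1)=0$ and $2f'(1)=2\sqrt m\,M_k$. It suffices to show that $\|f\|_1\to1$.

Since $\eta\to0$, we have
\[
|b(t)|\le e^{-t^2/4}\quad\text{and}\quad|b(\pi+t)|\le T^{-2}e^{-t^2/4}\qquad\text{for }|t|\le\pi/2 .
\]
Moreover, $|b'(t)|\le|\sin t|$. Let $E_n(\tau)=e^{-iJt}f(e^{it})$ for $t=\tau/\sqrt m\in[-\pi/2,3\pi/2]$. On the half $|t|\le\pi/2$, we get $|E_n|+|E_n'|\le Ce^{-\tau^2/8}$, and $E_n\to\hat\phi$ pointwise. On the other half,
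\[
|E_n|+|E_n'|\le C\,m^{k-1/2}\,T^{-2m}\,e^{-(\tau-\pi\sqrt m)^2/8},
\]
and $m^{k-1/2}T^{-2m}\to0$ because $\beta>k-1/2$. Hence $E_n$, extended by zero, tends to $\hat\phi$ in $L^1(\mathbb R)$, and the integral of $|E_n'|^2$ over the period is bounded. Fourier inversion and Parseval's identity give
\[
\sqrt m\,a_l=\phi\Big(\frac{l-J}{\sqrt m}\Big)+o(1)\ \text{ uniformly in }l,\qquad\sum_l(l-J)^2a_l^2\le C\sqrt m .
\]
By the first relation, the sum of $|a_l|$ over $|l-J|\le A\sqrt m$ tends to $\int_{-A}^A|\phi|$. By the second and the Cauchy--Schwarz inequality, the remaining sum is at most $C/\sqrt A$. Letting $A\to\infty$ gives $\|f\|_1\to1$.

\medskip\noindent
\textit{Upper bound.} Let $f$ be as in Lemma~\ref{lemnorm}, with $|\zeta_1|\le|\zeta_2|\le\cdots$. We start from a subsequence realizing $\limsup\Lambda_n/\sqrt n$ and pass to further subsequences as needed. Let $x_j=\log(T/|\zeta_j|)\ge0$. The lower bound gives $\Lambda_n\ge\sqrt n$, so by~\eqref{prod},
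\begin{equation}\label{budget}
\sum_jx_j\le\log\frac{T^{2m}}{\Lambda_n}\le\Big(\beta-\frac12+o(1)\Big)\log n .
\end{equation}
As $\beta-1/2<k$, it follows that $\sqrt n\,|\zeta_{2k}|\to\infty$. We may thus assume that, for some $0\le d\le2k-1$, the numbers $\sqrt n\,|\zeta_j|$ with $j\le d$ are bounded and $\sqrt n\,|\zeta_{d+1}|\to\infty$. The groups $j\le d$ and $j>d$ are then both closed under conjugation.

Let $X=\max(x_{d+1},\frac14\log n)$, so that $e^{2X}=o(n)$. By convexity, $e^{2x}\le1+xe^{2X}/X$ on $[0,X]$. With~\eqref{budget}, this gives
\begin{equation}\label{squares}
\sum_{j>d}|\zeta_j|^{-2}\le\sum_{j>d}e^{2x_j}\le n+o(n).
\end{equation}
We may therefore assume that the real numbers $(n-\sum_{j>d}\zeta_j^{-2})/(4m)$ tend to some $\rho\in[0,1]$. Also $\sum_{j>d}|\zeta_j|^{-1}=O(n)$.

Take $t=\tau/\sqrt m$ with $\tau$ bounded, so that $\xi=\tau/(2\sqrt m)+O(n^{-3/2})$. Expanding the logarithms, we find
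\[
(1-i\xi)^{-n}\prod_{j>d}\Big(1-\frac{i\xi}{\zeta_j}\Big)=\exp\Big(i\mu_n\tau-\frac{\rho\tau^2}2+o(1)\Big)
\]
locally uniformly, with $\mu_n$ real. The terms of order three and higher are $o(1)$ by~\eqref{squares} and $\xi/\zeta_{d+1}\to0$.

The other factors in~\eqref{cayley} form $R_n(2i\sqrt m\,\xi)$, where $R_n$ is a real polynomial of degree at most $2k$ with $R_n'(0)=\Lambda_n/(2\sqrt m)$. Since $|f|\le1$ on the unit circle, the $R_n$ are uniformly bounded on the segment $[-i,i]$. We may assume that they converge to a polynomial $R$, and then $R'(0)>0$. Hence
\[
e^{-i\mu_n\tau}f(e^{i\tau/\sqrt m})\longrightarrow R(i\tau)e^{-\rho\tau^2/2}\qquad(\tau\in\mathbb R).
\]
The limit is bounded, so $\rho>0$. It is therefore the Fourier transform of a function $\phi(x)=P(x)e^{-x^2/(2\rho)}$, where $P$ is real, $\deg P\le2k$ and $\int x\phi=R'(0)$.

The left side is the Fourier transform of a measure of total variation $1$. Testing against Schwartz functions and using dominated convergence gives $\int|\phi|\le1$. Replacing $\phi$ by its odd part preserves $\int x\phi$, does not increase $\int|\phi|$, and leaves a degree of at most $2k-1$. After rescaling $x$, we conclude that $R'(0)\le\sqrt\rho\,M_k\le M_k$.
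\end{proof}

The examples for (iii) use associated Legendre functions. Let $N$ be odd, let $K=N-1$, and let $\mu$ be even with $0<\mu\le K$. Let $Q(x)$ be the coefficient of $z^\mu$ in $\big(x+\frac12\sqrt{x^2-1}\,(z+z^{-1})\big)^N$, that is,
\begin{equation}\label{Q}
Q(x)=\sum_{\substack{\mu\le l\le K\\ l\text{ even}}}\binom Nl\binom l{(l+\mu)/2}2^{-l}x^{N-l}(x^2-1)^{l/2}.
\end{equation}
By Laplace's integral~\cite[Ch.~XV]{WW}, $Q$ is a multiple of $(1-x^2)^{\mu/2}$ times the $\mu$th derivative of the Legendre polynomial of degree $N$. So $L=Q/Q'(0)$ is an odd polynomial of degree $N$ with all its roots in $[-1,1]$. For $y(\tau)=L(\tanh\tau)$, the associated Legendre equation reads
\begin{equation}\label{ode}
y''+Vy=0,\qquad V=\kappa^2-N(N+1)\tanh^2\tau,\qquad\kappa=\sqrt{N(N+1)-\mu^2},
\end{equation}
with $y(0)=0$ and $y'(0)=1$.

\begin{lemma}\label{lemleg}
On the real line, $|y'|\le1$ and $Vy^2\le1$. If $sK\le\mu\le K-2$, with $s$ as in Lemma~\ref{lemc}, then $|L|\le2N$ on $[-1/\sigma,1/\sigma]$.
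\end{lemma}

\begin{proof}
By symmetry, let $\tau\ge0$. There $V$ decreases, and it vanishes at a point $\tau_0\le\log2N$. Since $(y'^2+Vy^2)'=V'y^2\le0$, we have $y'^2+Vy^2\le1$. Thus $Vy^2\le1$ everywhere and $|y'|\le1$ on $[0,\tau_0]$. On $[\tau_0,\infty)$, the function $y^2$ is convex and bounded, hence nonincreasing, and so $(y'^2)'=-2Vyy'\le0$. Therefore $|y'|\le1$ everywhere, and $|L|\le\tau_0$ on $[-1,1]$.

By~\eqref{Q}, $|L|$ increases on $[1,\infty)$, so it remains to bound $|L(1/\sigma)|$. Let $s_1=\mu/K\ge s$, $v_1=v(s_1)$ and $\chi=\artanh s_1+\artanh(s_1/v_1)$. The addition formula for $\cosh$ gives
\[
A:=\frac{1+\gamma\cosh\chi}\sigma=\frac{1+v_1}{\sigma(1-s_1^2)}=\frac{e^{\artanh v_1}}{\sqrt{1-s_1^2}} .
\]
At $x=1/\sigma$, the Laurent polynomial defining $Q$ has nonnegative coefficients. Evaluating it at $z=e^\chi$ gives $Q(1/\sigma)\le e^{-\mu\chi}A^N$. The entropy bound $(K+1)\binom Kj\ge K^Kj^{-j}(K-j)^{j-K}$ gives
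\[
|Q'(0)|=N2^{-K}\binom K{(K+\mu)/2}\ge(1-s_1^2)^{-K/2}e^{-\mu\artanh s_1}.
\]
Hence $|L(1/\sigma)|\le Ae^{K\Phi(s_1)}\le A$. Finally, $A\le2N$ because $1-s_1\ge2/K$ and $\sigma\ge1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of (iii)]
By Lemma~\ref{lemc}, $nc^2\to\infty$.

\medskip\noindent
\textit{Upper bound.} Let $f$ be as in Lemma~\ref{lemnorm}. Since $f$ is real, \eqref{cayley} gives
\[
|f(e^{it})|^2=|f(e^{it})f(e^{-it})|=\frac{\Lambda_n^2\,\xi^2}{(1+\xi^2)^n}\prod_{j=1}^{2m}\Big|1+\frac{\xi^2}{\zeta_j^2}\Big| .
\]
A nonreal pair $\zeta,\bar\zeta$ contributes at least $(1-\xi^2/|\zeta|^2)^2$ to the product. The real $\zeta_j$ are even in number, and any two of them contribute at least $(1-\xi^2/T^2)^2$. For $u=\sin(t/2)$ and $0<\rho\le T$, we have
\[
\frac{1-\xi^2/\rho^2}{1+\xi^2}=1-(1+\rho^{-2})u^2,\qquad 1+\rho^{-2}\ge\sigma^{-2}.
\]
Since $|f|\le1$ on the unit circle, there are thus $u_1,\dots,u_m\in(0,\sigma]$ such that
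\[
W(u)=\Lambda_nu\prod_{j=1}^m\Big(1-\frac{u^2}{u_j^2}\Big)\quad\text{satisfies}\quad|W|\le1\text{ on }[-1,1].
\]

We next bound $W$ on the imaginary axis. Let $\alpha=\sigma\sqrt{1-s^2}=\sigma^2c$ and $v=v(s)=\sqrt{1-\alpha^2}$. Since $W^2$ is a polynomial of degree $n$ in $u^2$, the formula
\[
\Psi(w)=W(u)^2\Big(\frac{1-w}{1+w}\Big)^n,\qquad u^2=\frac{\alpha^2}{1-w^2},
\]
defines a rational function whose only pole is $w=-1$. For imaginary $w$, we have $0<u^2\le\alpha^2$, so $|\Psi(w)|\le1$. The zeros of $\Psi$ in the open right half-plane are the points $w_j=(1-\alpha^2/u_j^2)^{1/2}\in(0,s]$ with $u_j>\alpha$, each counted twice. For real $w>s$, the Poisson--Jensen formula gives
\begin{equation}\label{PJ}
-\log|\Psi(w)|=4\sum_j\artanh\frac{w_j}w+\frac1\pi\int_{\mathbb R}\frac w{w^2+\tau^2}\log\frac1{|\Psi(i\tau)|}\,d\tau ,
\end{equation}
and all terms are nonnegative.

We compare~\eqref{PJ} at $w=Y>1$ and at $w=v$. The quotient $\artanh(x/Y)/\artanh(x/v)$ decreases on $(0,s]$, because both functions vanish at $0$ and the quotient $Y(v^2-x^2)/(v(Y^2-x^2))$ of their derivatives decreases. Its limit at $0$ is $v/Y$, which is also the minimum of the quotient of the two Poisson kernels. Consequently,
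\[
-\log|\Psi(Y)|\ge-\frac{\artanh(s/Y)}{\artanh(s/v)}\log|\Psi(v)| .
\]
The point $w=v$ corresponds to $u^2=1$. Since $|W(1)|\le1$ and $\Phi(s)=0$,
\[
-\log|\Psi(v)|\ge2n\artanh v=2ns\artanh(s/v).
\]
For $x>0$, the point $Y=\sqrt{1+\alpha^2/x^2}$ corresponds to $u=ix$. We obtain
\begin{align*}
\frac1n\log|W(ix)|&\le\artanh\frac1Y-s\artanh\frac sY=\sum_{l\ge0}\frac{1-s^{2l+2}}{2l+1}\,Y^{-2l-1}\\
&\le\frac{(1-s^2)Y}{Y^2-1}=cx\sqrt{1+x^2/\alpha^2}.
\end{align*}

The product form of $W$ shows that $|W(z)|\le|W(i|z|)|$ for complex $z$. Since $\alpha cn\ge nc^2/2$, it follows that
\[
\Big|W\Big(\frac z{cn}\Big)\Big|\le\exp\Big(|z|\sqrt{1+4|z|^2/(nc^2)^2}\Big).
\]
These functions form a normal family. Every limit $E$ is entire, with $|E(z)|\le e^{|z|}$, and $|E|\le1$ on $\mathbb R$. Bernstein's inequality~\cite[Ch.~11]{Boas} states that such a function satisfies $|E'|\le1$ on $\mathbb R$. As $W'(0)=\Lambda_n$, we get $\limsup\Lambda_n/(cn)\le1$.

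\medskip\noindent
\textit{Lower bound.} Fix $\delta\in(0,1/4)$; the constants may now depend on $\delta$. Let $J=\lceil\delta n\rceil$ and $N=n-2J$, and let $\mu$ be the least even integer with $\mu\ge sK$. Since $K(1-s)\ge Kc^2/4\to\infty$, Lemma~\ref{lemleg} applies. Moreover, $\kappa^2=\sigma^2c^2N^2+O(N)$. Let $\nu\in\mathbb Z+\frac12$ be nearest to $\kappa/(2\sigma)$. Then
\[
2\nu\sim cN,\qquad\nu\le Cn,\qquad\nu^2/n\to\infty .
\]
Define
\[
U(t)=2\sigma\nu\,L\Big(\frac{\sin(t/2)}\sigma\Big),\qquad G(t)=b(t)^J,\qquad f(e^{it})=ie^{int/2}G(t)U(t).
\]
The product $GU$ is an odd polynomial of degree $n$ in $u=\sin(t/2)$ with all its roots in $[-\sigma,\sigma]$. For $z=e^{it}$, we have
\[
ie^{it/2}u=\frac{z-1}2,\qquad z\Big(u^2-\sin^2\frac\phi2\Big)=-\frac{z^2-2z\cos\phi+1}4 .
\]
So $f$ is a real polynomial satisfying Assumption~\ref{as}, with $f(1)=0$ and $|f'(1)|=\nu$. It suffices to prove that $\|f\|_1\le1+o(1)$. Indeed, this gives $\liminf\Lambda_n/(cn)\ge1-2\delta$, and $\delta$ is arbitrary.

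If $U$ is replaced by $\sin\nu t$, then $f$ becomes the Laurent polynomial $\frac12B(z)^J(z^{N/2+\nu}-z^{N/2-\nu})$, whose norm is at most $1$. Write
\[
D=U-\sin\nu t,\qquad E=GD=\sum_{l\in\mathbb Z+1/2}e_le^{ilt}.
\]
We must show that $\sum_l|e_l|\to0$.

First let $|t|\le1$, so that $|\sin(t/2)|/\sigma<0.7$. Then $U=2\sigma\nu\,y(\tau(t))$ with $\tau(t)=\artanh(\sin(t/2)/\sigma)$. Uniformly in $\theta$, we have $\tau'=1/(2\sigma)+O(t^2)$ and $\tau''=O(|t|)$. We claim that $|U|\le C(1+nt^2)$. If $V\ge\kappa^2/2$, then $\kappa|y|\le\sqrt2$ by Lemma~\ref{lemleg}. Otherwise $\kappa\le Cn|t|$ by~\eqref{ode}, and $|y|\le|\tau|\le C|t|$. As $2\sigma\nu\sim\kappa$, the claim follows. Next,
\[
U''=2\sigma\nu\,y'\tau''-V\tau'^2U,\qquad V\tau'^2=\nu^2+O(n+n^2t^2).
\]
Since $D(0)=D'(0)=0$, these estimates and variation of constants yield
\[
|D''+\nu^2D|\le Cn(1+nt^2)^2,\qquad\nu|D|+|D'|\le Cn|t|(1+nt^2)^2 .
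\]
On the same interval, $\frac12\le b(t)\le e^{-t^2/5}$, so that $|G^{(j)}|\le Cn^{j/2}e^{-\delta nt^2/10}$ for $j=0,1,2$. Using $E''+\nu^2E=G(D''+\nu^2D)+2G'D'+G''D$ and $\nu\ge\sqrt n$, we get
\begin{equation}\label{Ebound}
\nu\sqrt n\,|E|+|E''+\nu^2E|\le Cn\,e^{-\delta nt^2/20}\qquad(|t|\le1).
\end{equation}

Now let $1\le|t|\le\pi$. Then $|b(t)|\le\max(e^{-1/5},T^{-2})$. Since $J\log T/\log n\to\infty$, the functions $G$, $G'$ and $G''$ are smaller than any fixed power of $1/n$ there. Lemma~\ref{lemleg} gives $|U|\le Cn^2$ on $\mathbb R$, so $|U'|+|U''|\le Cn^4$ by Bernstein's inequality. Hence the left side of~\eqref{Ebound} tends to zero uniformly in this range.

Parseval's identity on $[-\pi,\pi]$ now gives
\[
\sum_l\big(n\nu^2+(l^2-\nu^2)^2\big)|e_l|^2\le Cn^{3/2}.
\]
Since $|l^2-\nu^2|\ge\nu\,\big||l|-\nu\big|$, the Cauchy--Schwarz inequality yields
\[
\Big(\sum_l|e_l|\Big)^2\le\frac{Cn^{3/2}}{\nu^2}\sum_{j\in\mathbb Z}\frac1{n+j^2}\le\frac{Cn}{\nu^2}\longrightarrow0 .\qedhere
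\]
\end{proof}

\begin{remark}
The plateaus are distinct. Suppose that $M_{k+1}=M_k$, and let $P$ attain $M_k$. By the first-order optimality condition, $x-M_k\sgn P(x)$ is orthogonal to $x,x^3,\dots,x^{2k+1}$ for the weight $\varphi$. It therefore changes sign at least $k+1$ times on $(0,\infty)$. This is impossible, as it can change sign only at $M_k$ and at the positive roots of $P$, of which there are at most $k-1$.
\end{remark}

\begin{remark}
The upper bound in (iii) uses only the maximum of $|f|$ on the unit circle. For fixed $\theta$, every $f$ satisfying Assumption~\ref{as} with $f(1)=0$ thus obeys
\[
|f'(1)|\le\big(c(\theta)+o(1)\big)\,\frac n2\,\max_{|z|=1}|f(z)| ,
\]
and the lower bound shows that $c(\theta)$ cannot be replaced by a smaller constant.
\end{remark}

\section{Numerical Example}\label{examp}

Take
\[
f(x)=(x-1)(2x^2+x+2)^2=4x^5+5x^3-5x^2-4,
\]
so that $p(x)=4x^5+5x^3$ and $q(x)=5x^2+4$. The nonreal roots have $\cos\theta=-1/4$, that is, $\theta\approx104.5^\circ$. We find $\lambda(f,1)=25/9=T^4$, which is the largest possible value by Theorem~\ref{thangle}. The root $1$ is attracting only for $\omega<18/25$. For $\omega=1$, the update $F_-$ moves away from it:
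\[
1.01,\quad0.9825,\quad1.0319,\quad0.9456,\quad1.1045,\quad\dots
\]

Table~\ref{tab} lists some critical angles and values of $c(\theta)$. For large $n$, opening the half-plane by ten degrees on each side already reduces the critical exponent from $2$ to about $4.3/n$. For unrestricted polynomials it is $2/n$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$n$ & $3$ & $5$ & $11$ & $101$\\
$\theta_n^*$ & $109.47^\circ$ & $99.88^\circ$ & $93.97^\circ$ & $90.40^\circ$\\ \hline
$\theta$ & $100^\circ$ & $120^\circ$ & $135^\circ$ & $150^\circ$\\
$c(\theta)$ & $0.469$ & $0.774$ & $0.887$ & $0.954$
\end{tabular}
\caption{The critical angle for $\omega=1$, and the constant of Theorem~\ref{thmain}(iii).}
\label{tab}
\end{table}

The first plateau is $\Lambda_n\sim\sqrt{\pi n}$. For the second, integrating $P=x^3-ax$ gives
\[
\frac{M_2}{M_1}=\max_{a\ge0}\frac{3-a}{a-2+4e^{-a/2}}\approx1.552 .
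\]

\section{Discussion}

The half-plane assumption of~\cite{Gil} gives two guarantees, and they react differently when it is relaxed. The absence of jumps is lost immediately. Local convergence with $\omega=1$ survives up to an excess angle of about $(\log2)/n$. Along a sequence of angles, some fixed exponent keeps all simple positive roots attracting if and only if $\eps=O(1/n)$, by~\eqref{twosided}. A shift of the variable that is meant to bring the roots into the half-plane must therefore be accurate to this order in the worst case.

Two questions are left open. At the steps $\beta=k+1/2$ of the staircase, we obtain the order of $\Lambda_n$ but not the constant. For $k\ge1$, monotonicity in $\theta$ places the limit points of $\Lambda_n/\sqrt{2n}$ in $[M_k,M_{k+1}]$. For $k=0$, monotonicity and~\eqref{twosided} give the order $\min(e^{n\eps},\sqrt n)$. The second question is to find the largest exponent for which all orbits converge in $[0,\infty]$ when jumps are allowed, since Theorems~\ref{thangle} and~\ref{thmain} concern only local convergence.

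\begin{thebibliography}{11}

\bibitem{BBV}
Badeau, R., Bertin, N., Vincent, E.: Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization.
\newblock IEEE Trans. Neural Netw. \textbf{21}(12), 1869--1881 (2010)

\bibitem{Boas}
Boas, R.P.: Entire Functions.
\newblock Academic Press, New York (1954)

\bibitem{BE}
Borwein, P., Erd\'elyi, T.: Sharp Markov--Bernstein type inequalities for classes of polynomials with restricted zeros.
\newblock Constr. Approx. \textbf{10}, 411--425 (1994)

\bibitem{EY}
Eremenko, A., Yuditskii, P.: An extremal problem for a class of entire functions of exponential type.
\newblock arXiv:0807.2054 (2008)

\bibitem{Gau}
Gautschi, W.: On the condition of algebraic equations.
\newblock Numer. Math. \textbf{21}, 405--424 (1973)

\bibitem{Gil}
Gillis, N.: Multiplicative updates for polynomial root finding.
\newblock Inform. Process. Lett. \textbf{132}, 14--18 (2018)

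\bibitem{KNT}
Kalmykov, S., Nagy, B., Totik, V.: Bernstein- and Markov-type inequalities.
\newblock arXiv:2104.02348 (2021)

\bibitem{LS}
Lee, D., Seung, H.: Algorithms for non-negative matrix factorization.
\newblock In: Advances in Neural Information Processing Systems, pp. 556--562 (2001)

\bibitem{SV}
Saff, E.B., Varga, R.S.: The sharpness of Lorentz's theorem on incomplete polynomials.
\newblock Trans. Amer. Math. Soc. \textbf{249}, 163--186 (1979)

\bibitem{WW}
Whittaker, E.T., Watson, G.N.: A Course of Modern Analysis, 4th edn.
\newblock Cambridge University Press (1927)

\bibitem{YO}
Yang, Z., Oja, E.: Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization.
\newblock IEEE Trans. Neural Netw. \textbf{22}(12), 1878--1891 (2011)

\end{thebibliography}

\end{document}
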